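\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\enc}{\mathrm{ENC}}
\newcommand{\dwc}{d_{\mathrm{wc}}}
\newcommand{\uwc}{u_{\mathrm{wc}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{$O(\log\log n+\log^2(1/\eps))$ Worst-Case Local Decoding and Update for History-Independent Compression of Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-length compression of $n$ Bernoulli($p$) bits, with $p$ known, when single bits must be read and changed by probing few bits of the codeword. Vatedka, Chandar and Tchamkerten reached rate $H(p)+\eps$ with $O(\log\log n)$ probes per read and $O(\eps^{-1}\log\log n)$ probes per update, using a codeword that depends on past updates. We reach the same rate with $O(\log^2(1/\eps)+(\log\log\log n)^2)$ probes per read and $O(\log^2(1/\eps)+\log\log n)$ probes per update in the worst case, for all $\eps$ down to order $\sqrt{(\log n)/n}$. Our scheme is also history independent: as long as the message avoids a set of polynomially small probability, the codeword depends only on the current message.

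For deterministic history-independent schemes with a fixed rate below one and polynomially small error probability, we show that the update cost $u$ is at least $(1-o(1))\log\log\log n$. If moreover each codeword bit is accessible to the updates of only $2^{O(u)}$ positions, then $u=\Omega(\log\log n)$, which our scheme attains for fixed $\eps$.
\end{abstract}

\section{Introduction}
Let the message $X^n$ consist of independent Bernoulli($p$) bits, where $0<p<1$ is known, and let $H(p)$ be the binary entropy.\footnote{Logarithms are binary, and $[m]=\{1,\dots,m\}$.} We wish to store $X^n$ in little more than $nH(p)$ bits, and to read and edit it without decompressing it.

A \emph{history-independent} scheme of rate $R$ and error probability $\delta$ has an encoder $\enc:\{0,1\}^n\to\{0,1\}^{\lfloor nR\rfloor}$, a set $\cG$ of \emph{good} messages with $\Pr[X^n\notin\cG]\le\delta$, and two deterministic algorithms. Both probe the codeword adaptively, and neither keeps any memory between calls.
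\begin{itemize}
\item \textbf{Local decoder:} Given $i\in[n]$ and access to $\enc(x)$ with $x\in\cG$, it returns $x_i$. The largest number of bits it ever reads is the worst-case local decodability $\dwc$. The global decoder runs this algorithm for every $i$.
\item \textbf{Local updater:} Given $i\in[n]$ and a bit $b$, it turns $\enc(x)$ into $\enc(\tilde x)$, where $\tilde x$ is $x$ with the $i$th bit set to $b$, whenever $x,\tilde x\in\cG$. The largest number of reads and writes it ever makes, counted together, is the worst-case update efficiency $\uwc$.
\end{itemize}

Vatedka, Chandar and Tchamkerten~\cite{vct} achieved rate $H(p)+\eps$ with
\[
(\dwc,\uwc)=\left(O(\log\log n),\,O\!\left(\tfrac1\eps\log\log n\right)\right).
\]
Their definition of an updater also asks for the output $\enc(\tilde x)$. Their construction meets a weaker requirement: as they point out, the layout of its codeword depends on the earlier updates. Their converse, $\dwc+\uwc=\Omega(\log\log n)$, assumes that there is no such dependence. The two bounds therefore concern different classes of schemes.

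We strengthen their achievability theorem in three respects. The factor $1/\eps$ is replaced by an additive term $\log^2(1/\eps)$. The dependence of $\dwc$ on $n$ drops to $(\log\log\log n)^2$. Finally, the scheme is history independent. We also prove a converse for history-independent schemes with polynomially small error probability that needs no assumption on how the probes are distributed.

The main new tool is a history-independent data structure for many short strings, most of which are empty. The converse comes from splitting heavily shared codeword bits into copies and counting the copies.

\subsection{Prior work}
Locally decodable source coding was studied by Makhdoumi \emph{et al.}~\cite{makhdoumi}. Mazumdar, Chandar and Wornell~\cite{mcw} obtained $\dwc=O(\frac1\eps\log\frac1\eps)$ without local updates, and gave a lower bound of order $\log\frac1\eps$ for non-dyadic sources. Montanari and Mossel~\cite{mm} considered updates without local decoding. Vatedka and Tchamkerten~\cite{vt} supported both operations with $O(\frac1{\eps^2}\log\frac1\eps)$ probes on average. They also observed that applying~\cite{mcw} to blocks of logarithmic length gives constant $\dwc$ with $\uwc=O(\log n)$ for fixed $\eps$.

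In the word-RAM model, P\u{a}tra\c{s}cu~\cite{patrascu} introduced the spillover representation for static arrays. Li, Liang, Yu and Zhou~\cite{llyz} made it dynamic, and their work is the closest to ours in technique. Their tree is history independent, with cost polynomial in its depth. Applying it to blocks of length $O(\eps^{-2}\log n)$ leads to locality $(\log\log n+\log\frac1\eps)^{O(1)}$. This is already polylogarithmic in $1/\eps$, but it is worse than~\cite{vct} in $n$, since even a query reads order $\log\log n$ bits on each of order $\log\log n$ levels. Blelloch \emph{et al.}~\cite{blelloch} recently obtained randomized entropy-encoded arrays with constant-time operations on words of $\Omega(\log n)$ bits.

History independence as a design goal was formalized by Naor and Teague~\cite{naor}, among others. Berger \emph{et al.}~\cite{berger} construct memoryless assignments in rounds, so that a small change of the input remains small in every round. We use that principle as well. Their cost measure counts only reassignments, whereas we must also pay for the bits read to find them.

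\section{Contributions}
We begin with two comments on the model.

\subsubsection{The good set is necessary}
Suppose that $R<1$ and that the updater produces $\enc(\tilde x)$ for \emph{all} messages. Two messages that differ at some position $i$ share a codeword. Overwriting their other positions with equal values shows that $\enc$ never depends on $x_i$. The error probability is then at least $\min(p,1-p)$.

\subsubsection{Repeated updates}
A history-independent scheme is correct under any sequence of updates that stays in $\cG$. If $T$ updates write fresh Bernoulli($p$) bits at positions fixed in advance, this happens with probability at least $1-(T+1)\delta$.

Our main result is as follows.

\begin{theorem}\label{thm:ach}
Fix $p\in(0,1)$ and $\alpha>0$. There is a constant $C_0$ such that, for all large $n$ and all $\eps$ with $C_0\sqrt{(\log n)/n}\le\eps\le1/2$, there is a history-independent scheme for the Bernoulli($p$) source with rate $H(p)+\eps$, error probability $n^{-\alpha}$, and
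\begin{align*}
\dwc&=O\!\left(\log^2\tfrac1\eps+(\log\log\log n)^2\right),\\
\uwc&=O\!\left(\log^2\tfrac1\eps+\log\log n\right).
\end{align*}
Global encoding and decoding take time $n\,\poly(\log n)+\poly(1/\eps)$. The implied constants depend only on $p$ and $\alpha$.
\end{theorem}

For example, $O(\log\log n)$ probes now suffice for the vanishing gap $\eps=2^{-\sqrt{\log\log n}}$. The bound of~\cite{vct} gives this locality only for constant $\eps$.

The theorem rests on two data structures. A \emph{canonical structure} for a family of objects assigns to each object one bit string of a fixed length. An operation must turn the string of the old object into that of the new one whenever both belong to the family. Tables that do not depend on the data are part of the algorithms.

Let $B\ge2$ be a power of two. A \emph{padded word} is a word $z\in\{\bot,0,1\}^B$ whose $\bot$ symbols form a prefix. Put $\iota(\bot)=0$, and let $\iota(0)$ and $\iota(1)$ be $\log\frac1{1-p}$ and $\log\frac1p$ rounded up to multiples of $1/B$. The \emph{cost} of a word is $\iota(z)=\sum_i\iota(z_i)$. There are constants $c_1,c_2>0$, depending only on $p$, with $c_1\le\iota(0),\iota(1)\le c_2$.

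\begin{lemma}\label{lem:block}
For every $\beta\ge0$, the padded words of cost at most $\beta$ have a canonical structure of $\beta+O(\log B)$ bits. The number of occurrences of each symbol can be read with $O(\log B)$ probes. Any one symbol can be read or replaced with $O(\log^2B)$ probes.
\end{lemma}

To \emph{push} is to append a bit to a string, and to \emph{pop} is to delete its last bit.

\begin{lemma}\label{lem:sparse}
Let $q\in[B]$ and $F=B^{3q}$. Consider the $F$-tuples of binary strings of length at most $B$ in which at most $B^q$ strings are nonempty. They have a canonical structure of $O(qF\sqrt B\log B)$ bits. A bit of a string can be read or overwritten with $O(\log^2B)$ probes, and a push or pop takes $O(q\log B)$ probes.
\end{lemma}

To state the converse, consider a scheme with $\uwc\le u$, where $u$ is a positive integer.
\begin{itemize}
\item Let $S_i$ be the set of codeword locations that an update of position $i$ can probe, over both new values and all memory contents. A decision tree of depth $u$ has fewer than $2^u$ probes, so $|S_i|\le2^{u+1}$.
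\item Let $N(a)=\{i:a\in S_i\}$. The \emph{load} of location $a$ is $|N(a)|$. If it is nonzero, the \emph{scale} of $a$ is $\lfloor\frac1u\log|N(a)|\rfloor$.
\item Let $\sigma\ge1$ be an integer such that no $S_i$ contains locations of more than $\sigma$ different scales.
\end{itemize}

\begin{theorem}\label{thm:conv}
Fix $p\in(0,1)$ and $R<1$. There are $c,\delta_0>0$ such that every history-independent scheme of rate at most $R$ and error probability $\delta\in(0,\delta_0]$ satisfies
\[
\sigma u\ge c\log\log(1/\delta).
\]
In particular, if $\delta=n^{-\alpha}$ with $\alpha>0$ fixed, then:
\begin{itemize}
\item[(i)] $u\ge(1-o(1))\log\log\log n$, with no further assumption;
\item[(ii)] $u=\Omega(\log\log n)$ if $\sigma=O(1)$, and hence if all loads are at most $2^{O(u)}$.
\end{itemize}
\end{theorem}

For fixed $\eps<1-H(p)$, all loads in our scheme are at most $\poly(\log n)$. The least $u$ attainable in the class of part (ii) is therefore $\Theta(\log\log n)$.

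The converse of~\cite{vct} uses an assumption, called (A3) there, that maximum and average degrees in the encoding and decoding graphs are comparable. The analogous condition on loads would bound them by $O(2^u)$. The authors conjecture that $\Omega(\log\log n)$ holds without (A3). Part (i) has no such assumption but is weaker by one logarithm, so it does not settle the conjecture. It also asks for polynomially small, rather than merely vanishing, error probability. We claim no lower bound for history-dependent schemes, and we do not know whether the term $\log^2\frac1\eps$ or our bound on $\dwc$ is optimal.

\section{Achievability}
Like~\cite{vct,mcw}, we give each short block a fixed budget and send the excess to a shared structure. We never move a whole atypical block, however. A block exports the shortest prefix whose removal brings it within budget. One update changes the length of this prefix by $O(1)$, so it causes $O(1)$ operations in each of the two structures. This is why their costs add.

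\subsection{Proof of Theorem~\ref{thm:ach}}
Write $H=H(p)$, and assume first that $\eps\ge n^{-1/14}$. Let $k=\lceil(\alpha+1)\log n\rceil$. Let $B$ be the least power of two with $B\ge(C\eps^{-1}\log k)^3$, where $C$ is a large constant. Put
\[
q=\lceil\log k/\log B\rceil,\quad F=B^{3q},\quad \beta=(H+\eps/2)B.
\]
Then $q\le B$, and
\begin{equation}\label{eq:par}
k\le B^q\le kB,\qquad \eps\ge CB^{-1/3}\log k.
\end{equation}

\subsubsection{Encoding}
Cut the message into superblocks, each made of $F$ blocks of $B$ bits. Fewer than $FB$ bits are left over, and we store them uncompressed. For a block $z$, let $h(z)\in\{0,\dots,B\}$ be the least $h$ with $\iota(z_{h+1}\cdots z_B)\le\beta$. With $h=h(z)$, store the word $\bot^hz_{h+1}\cdots z_B$ by Lemma~\ref{lem:block}, using the cost bound $\beta+(\kappa+1)c_2$, where $\kappa=\lceil c_2/c_1\rceil$. Store the $F$ prefixes $z_1\cdots z_h$ of a superblock together by Lemma~\ref{lem:sparse}.

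A message is good if no superblock has more than $k$ nonempty prefixes. Other messages are encoded arbitrarily. Both local algorithms halt on reaching their probe bounds, so those bounds hold for all memory contents.

\subsubsection{Error probability}
The cost of a block has mean at most $HB+1$. By Hoeffding's inequality, its prefix is nonempty with probability $\rho\le2^{-\Omega(\eps^2B)}$. By~\eqref{eq:par}, we have $\eps^2B\ge C^2B^{1/3}\log^2k$ and $F\le(kB)^3$. Hence $F\rho\le1/2$ when $C$ is large. The blocks are independent, so a superblock has more than $k$ nonempty prefixes with probability at most $(F\rho)^{k+1}\le n^{-\alpha-1}$. A union bound gives $\Pr[X^n\notin\cG]\le n^{-\alpha}$.

\subsubsection{Rate}
By~\eqref{eq:par}, for large $C$ the space per block is
\[
\beta+O\big(\sqrt B(\log k+\log B)\big)\le(H+3\eps/4)B.
\]
The number of uncompressed bits is less than $k^3B^4=O(\eps^{-12}\log^4n)$. This is at most $\eps n/4$ for large $n$.

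\subsubsection{Local decoding and update}
The decoder reads $h$ from the block's structure. It then reads the required bit from the structure that holds it. This takes $O(\log^2B)$ probes.

Suppose that an update changes a block $z$ to $\tilde z$, and write $h=h(z)$ and $\tilde h=h(\tilde z)$. The cost of each suffix changes by at most $c_2$, and every bit costs at least $c_1$. Thus $|\tilde h-h|\le\kappa$. The updater reads the symbol counts, the bit to be replaced, and the bits within distance $\kappa$ of position $h$. These determine $\tilde h$.

It overwrites the bit where it is stored. It then moves the boundary from $h$ to $\tilde h$ one position at a time, each step being one symbol replacement and one push or pop. All intermediate words cost at most $\beta+(\kappa+1)c_2$. All intermediate prefixes have length between $h$ and $\tilde h$, so there are never more than $k$ nonempty prefixes if both messages are good. Since both structures are canonical, the result is the encoding of the new message.

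The update takes $O(\log^2B+q\log B)$ probes. The stated bounds follow from $\log B=O(\log\frac1\eps+\log\log\log n)$ and $q\log B\le\log k+\log B$. An update stays within its superblock, so all loads are at most $FB$.

\subsubsection{Smaller $\eps$}
If $\eps<n^{-1/14}$, pad the whole message to length $B<2n$ and apply Lemma~\ref{lem:block} with $\beta=(H+\eps/2)n$. The good messages are those of cost at most $\beta$. Hoeffding's inequality gives error probability at most $n^{-\alpha}$ if $C_0$ is large. The space is at most $(H+\eps)n$, and both operations take $O(\log^2n)=O(\log^2\frac1\eps)$ probes.

\subsubsection{Running time}
The fixed tables in the constructions below are computable in time $\poly(B)$. Given these tables, a local decoding takes time $\poly(\log n)$. The encoder makes $\log B$ passes to build the structures of Lemma~\ref{lem:block} and $q$ passes for those of Lemma~\ref{lem:sparse}. Each pass takes time $n\,\poly(\log n)$. This gives the stated running time.\qed

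We now prove the two lemmas. Both use comparator networks to decide where bits are stored.

\subsection{Routing through a comparator network}\label{sec:net}
A comparator network of depth $L$ on the wires $[D]$ has $L$ levels, each a set of disjoint ordered pairs $(w,w')$ of wires. Such a pair, or comparator, puts the larger of its two values on $w$ and the smaller on $w'$. We use two classical results, with sorted lists in nonincreasing order.
\begin{itemize}
\item For each $D\ge2$, a network of depth $O(\log D)$ sorts $D$ values, and it can be constructed in time $\poly(D)$~\cite{aks}.
\item For $M$ a power of two, an explicit network of depth $\log(2M)$ merges two sorted lists of length $M$~\cite{batcher}.
\end{itemize}

Given integer inputs, let $A_\ell(t)$ be the set of wires whose value after level $\ell$ is at least $t$. Level $0$ is the input. Let $\pi_\ell(t)$ be the permutation of $[D]$ that exchanges $w$ and $w'$ for exactly those comparators $(w,w')$ of level $\ell$ with $w\notin A_{\ell-1}(t)$ and $w'\in A_{\ell-1}(t)$.

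\begin{lemma}\label{lem:net}
(a) The permutation $\pi_\ell(t)$ maps $A_{\ell-1}(t)$ onto $A_\ell(t)$.

(b) Suppose that one input is raised from $t-1$ to $t$. Then exactly one value changes after each level, again from $t-1$ to $t$. At a comparator $(w,w')$, the change leaves on $w$ if the other input is less than $t$, and on $w'$ otherwise. Consequently $\pi_\ell(t)$ changes at no more than one comparator, and $\pi_\ell(t')$ is unchanged for $t'\ne t$.
\end{lemma}
\begin{proof}
If both inputs of a comparator are at least $t$, or neither is, the same holds for its outputs. If exactly one is, it leaves on $w$. This proves (a). For (b), let the inputs change from $(t-1,v)$ to $(t,v)$. If $v<t$, only the maximum changes. If $v\ge t$, only the minimum changes. Now use induction on the level.
\end{proof}

Following a single unit through a network in this way is familiar from counting networks~\cite{ahs}.

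\subsection{A block code with $O(\log^2B)$ locality}
The structure of Lemma~\ref{lem:block} is a bit-level version of the spillover trees of~\cite{patrascu,llyz}. We give a full proof because we need the probe count and the padding symbol.

\subsubsection{Interleaving two strings}
Given $a,b\le M$, feed $1^a0^{M-a}$ and $1^b0^{M-b}$ to the merging network. By Lemma~\ref{lem:net}(a), the product of the permutations $\pi_\ell(1)$ maps the wires holding ones onto $[a+b]$. This defines a bijection $\varphi_{a,b}$ from the disjoint union of $[a]$ and $[b]$ to $[a+b]$. We use it to interleave strings of lengths $a$ and $b$.

By Lemma~\ref{lem:net}(b), changing $a$ or $b$ by one multiplies the product by at most $\log(2M)$ transpositions. So only $O(\log M)$ arguments change their image. Bijections with this property are the two-way adapters of~\cite{llyz}, constructed there by a different method. We take $M$ to be the least power of two exceeding $c_2B$.

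\subsubsection{Labels}
Choose an integer $W=O(\log B)$ with $W\ge c_2$ and
\[
\eta:=(B+1)(W+1)2^{-W}\le\frac1{2B}.
\]
The \emph{type} of a word lists the number of occurrences of each symbol. A type determines a cost $\iota$ and a length $m=\max(0,\lfloor\iota\rfloor-W)$.

For $0\le j\le\log B$ we define a set of \emph{labels} of height $j$. Each label has the type of some word of length $2^j$. The labels of height $0$ are $\bot$, $0$ and $1$, all with $m=0$.

A pair of labels of height $j$ is \emph{admissible} if the first type consists only of $\bot$ or the second contains no $\bot$. The type of a pair is the sum of its two types. Its \emph{header length} is $e=m-m_1-m_2$, where $m$ belongs to the sum and $m_1,m_2$ to the two labels. The length $m$ is superadditive in $\iota$, so $e\ge0$. If $m=0$ then $e=0$. Otherwise $m_i\ge\lfloor\iota_i\rfloor-W$ gives $e\le W+1$.

Group the admissible pairs by type and header length. Cut each group into ordered lists of $2^e$ pairs, with at most one shorter list per group. These lists are the labels of height $j+1$.

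To count the labels, give each the weight $2^{m-\iota}$, which exceeds $2^{-W-1}$. Give a pair the product of its two weights, which is $2^{m-e-\iota}$. A full list then weighs exactly as much as its pairs do together. A shorter list has $m\ge e\ge1$, so its weight is at most $2^{-W}$.

Let $\mu_j$ be the maximum, over $h$, of the total weight of the labels of height $j$ with $h$ symbols $\bot$. Then $\mu_0\le1$. In an admissible pair, the total number of $\bot$ symbols determines the number in each half. For a given total there are at most $(B+1)(W+1)$ shorter lists. Hence
\[
\mu_{j+1}\le\mu_j^2+\eta .
\]
Induction gives $\mu_j\le(1+\eta)^{2^j-1}<2$. So there are at most $(B+1)2^{W+2}$ labels of each height.

\subsubsection{Initial encoding}
Place the padded word on the leaves of a complete binary tree. Each node receives a label and a \emph{body} of $m$ bits. A leaf has its symbol as label and an empty body.

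At an inner node, the labels of the children form an admissible pair. The node's label is the list containing this pair, and its \emph{header} is the $e$-bit index of the pair in that list. Its body is the interleaving of the children's bodies, followed by the header.

We store only the root's label, in $O(\log B)$ bits, and the root's body, padded with zeros to $\lfloor\beta\rfloor$ bits.

\subsubsection{Local decoding}
The root's label gives the symbol counts. To read a symbol, descend towards its leaf. The label of the current node determines $m$ and $e$, and thus the positions of the header within its body. The labels already known determine all interleavings above this node, so they determine where these positions are stored. Reading the header reveals the labels of both children. Each of the $\log B$ steps reads at most $W+1$ bits.

\subsubsection{Local update}
First descend as above. This reveals the labels on the path to the leaf and the labels of their siblings. From these, compute the new labels and headers on the path.

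The root's body is a rearrangement of the headers on the path and the bodies of the siblings. The latter keep their contents, but some of their bits move. Each body on the path changes its length by at most $c_2+1$. So each interleaving on the path changes the images of $O(\log B)$ arguments. If a bit of a sibling moves, then it is one of these arguments at the lowest node where its position changes. Thus $O(\log^2B)$ bits move, and their old and new addresses are computable from the labels.

Read these bits and write them to their new addresses. Write the new headers and the root's label, and clear the $O(1)$ positions vacated at the end, if any. This produces the encoding of the new word with $O(\log^2B)$ probes, and proves Lemma~\ref{lem:block}.\qed

\subsection{A shared table with logarithmic locality}
The next structure is the building block for Lemma~\ref{lem:sparse}.

\begin{lemma}\label{lem:pool}
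Let $D\ge2$, $V\ge1$ and $s\in[D]$. The $D$-tuples of binary strings of length at most $V$, with at most $s$ strings nonempty, have a canonical structure of $sV+O(D\sqrt V\log D)$ bits. Reading, overwriting, pushing and popping each take $O(\log D+\log V)$ probes.
\end{lemma}

We cut the strings into chunks and route the chunks to a table through a sorting network. If all levels of the network reacted to a new chunk at once, one push could move a chunk for every level. We therefore let different levels react at different lengths of the string. A push then exchanges at most two slots of the table.

\subsubsection{Threshold counters}
Let $Q=\lceil\sqrt{V+1}\,\rceil$. A \emph{threshold counter} stores $v\in\{0,\dots,V\}$ in $2Q$ bits. For $j\in[Q]$, one bit says whether $v\ge jQ$. For $0\le r<Q$, one bit holds the parity of the number of integers in $[v]$ congruent to $r$ modulo $Q$. Changing $v$ between known values $t-1$ and $t$ flips at most two bits.

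Three probes decide whether $v\ge t$, for $t\in[V]$. Write $t=jQ+r$ with $0\le r<Q$, and compare $v$ with $jQ$ and $(j+1)Q$. This settles the question unless $jQ\le v<(j+1)Q$ and $r\ge1$. In that case, parity bit $r$ equals $j+1$ modulo $2$ if $v\ge t$, and $j$ modulo $2$ otherwise.

\subsubsection{Initial encoding}
Feed the string lengths $h_1,\dots,h_D$ to a sorting network of depth $L=O(\log D)$. Chunk $y$ of string $a$ consists of positions $(y-1)L+1,\dots,yL$. It is \emph{complete} if $h_a\ge yL$. For $y\le V/L$ define
\begin{equation}\label{eq:route}
\Pi_y=\pi_L(yL-L+1)\circ\cdots\circ\pi_2(yL-1)\circ\pi_1(yL).
\end{equation}
By Lemma~\ref{lem:net}(a), $\pi_\ell(t)$ maps $A_{\ell-1}(t)$ onto $A_\ell(t)$, which is contained in $A_\ell(t-1)$. It follows that $\Pi_y$ maps $A_0(yL)$ into $A_L(1)$. The outputs are sorted and at most $s$ are positive, so
\begin{equation}\label{eq:fits}
h_a\ge yL\quad\Longrightarrow\quad\Pi_y(a)\in[s].
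\end{equation}
We store three components.
\begin{itemize}
\item \emph{Counters:} a threshold counter for the value on each wire after each level $0,\dots,L$.
\item \emph{Table:} an $L$-bit slot $(o,y)$ for each $o\in[s]$ and $y\le V/L$. If chunk $y$ of string $a$ is complete, it occupies slot $(\Pi_y(a),y)$. Unused slots are zero.
\item \emph{Buffers:} $L$ bits for each string, holding its incomplete chunk padded with zeros.
\end{itemize}
These components depend only on the strings and have the claimed total size.

\subsubsection{Local decoding}
Binary search on an input counter finds $h_a$ with $O(1+\log V)$ probes. Each factor of~\eqref{eq:route} can be evaluated at a given wire with $O(1)$ probes. Hence any bit can be located, and then read or overwritten, within the claimed bound.

\subsubsection{Local update}
Suppose that a push raises $h_a$ from $t-1$ to $t$. Follow the path in Lemma~\ref{lem:net}(b) and raise its counters, using $O(1)$ probes per level.

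There is exactly one way to write $t=yL-\ell+1$ with $\ell\in[L]$. So the only factor in~\eqref{eq:route} that can change is the $\ell$th factor of $\Pi_y$. It can change only at the comparator where the path crosses level $\ell$. If it does, follow the two wires of that comparator through the later factors, reaching outputs $o$ and $o'$. The new $\Pi_y$ is the old one followed by the transposition of $o$ and $o'$.

If $o,o'\le s$, exchange the slots $(o,y)$ and $(o',y)$. Otherwise no stored chunk was assigned to either output, because~\eqref{eq:fits} holds both before and after the push, and nothing needs to move.

Finally, write the new bit into the buffer of $a$. If $t=yL$, copy the buffer to slot $(\Pi_y(a),y)$ and clear the buffer. That slot is free because $\Pi_y$ is a permutation.

These steps take $O(L)$ probes and give the encoding of the new tuple. A pop reverses them. It finds the same path, since at each comparator the path depends only on $t$ and the unchanged input. This proves Lemma~\ref{lem:pool}.\qed

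\subsection{Proof of Lemma~\ref{lem:sparse}}
One table for all $F$ strings would make a read cost order $\log F$ probes. We instead use $q$ rounds of small tables, so that a reader can find the correct round by binary search.

\subsubsection{Assigning bits to rounds}
Put $D=B^3$ and index the strings by the points of $[D]^q$. A \emph{$j$-line} is a set of $D$ points that differ only in coordinate $j$, ordered by that coordinate. Write $(a,t)$ for bit $t$ of string $a$.

All bits \emph{enter} round $1$. In round $j$, for each $j$-line and each $t\in[B]$, consider the points $a$ of the line for which $(a,t)$ enters the round. The first $B$ of these bits, or all of them if there are fewer, are \emph{kept}. The others enter round $j+1$.

Let $r_0(a)$ be the length of string $a$. Let $r_j(a)$ be the smaller of $r_{j-1}(a)$ and the $B$th largest value of $r_{j-1}$ among the points preceding $a$ on its $j$-line. Set $r_j(a)=0$ if fewer than $B$ points precede $a$. By induction, $(a,t)$ enters round $j+1$ exactly when $t\le r_j(a)$. So the positions of string $a$ kept in round $j$ form the interval $(r_j(a),r_{j-1}(a)]$.

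We claim that every bit is kept in some round. If $(a,t)$ enters round $j+1$, then at least $(B+1)^j$ nonempty strings agree with $a$ in all coordinates after the $j$th. This is clear for $j=0$. For $j\ge1$, at least $B+1$ points of the $j$-line through $a$ have a bit entering round $j$. The sets of strings that induction provides for them are disjoint, since they differ in coordinate $j$. As only $B^q$ strings may be nonempty, no bit enters round $q+1$.

\subsubsection{Storing an interval as a string}
A kept interval can change at either end, while Lemma~\ref{lem:pool} only allows changes of length at one end. We convert one to the other with the address rule of linear hashing~\cite{litwin}. For $2^i\le M<2^{i+1}$, define
\[
\psi_M(t)=\begin{cases}t\bmod2^{i+1}&\text{if this is less than }M,\\ t\bmod2^i&\text{otherwise.}\end{cases}
\]
Since $\psi_M(t)\equiv t\pmod{2^i}$, this map is injective on any interval of at most $M/2$ integers. Moreover, $\psi_M(t)$ and $\psi_{M+1}(t)$ differ only when $t\equiv M\pmod{2^{i+1}}$. This remains true when $M+1=2^{i+1}$.

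Represent an interval of $g$ kept bits by a string of length $2g$, with bit $t$ at position $1+\psi_{2g}(t)$ and zeros elsewhere. When the interval gains or loses an endpoint, at most two of its other bits change position. Given the old and new endpoints, the representation is updated by $O(1)$ reads, overwrites, pushes and pops.

\subsubsection{Initial encoding}
For each round $j$ and each $j$-line we store the following.
\begin{itemize}
\item \emph{Endpoints:} $r_{j-1}(a)$ and $r_j(a)$ in binary, for each point $a$.
\item \emph{Search tree:} a complete binary tree over the $D$ points. Each node has a threshold counter holding the largest value of $r_{j-1}$ below it.
\item \emph{Summaries:} for each $t\in[B]$, the number of points whose bit $t$ enters the round, and the last point whose bit $t$ is kept (zero if there is none).
\item \emph{Data:} the $D$ strings representing the kept intervals, stored by Lemma~\ref{lem:pool} with $V=2B$ and $s=B^2$.
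\end{itemize}
The choice of $s$ is valid because a line keeps at most $B^2$ bits. Since $sV=2D$, a line uses $O(D\sqrt B\log B)$ bits. There are $F/D$ lines in each of the $q$ rounds, which gives the space bound.

\subsubsection{Local decoding}
The sequence $r_j(a)$ is nonincreasing in $j$. Binary search finds the round with $r_j(a)<t\le r_{j-1}(a)$ using $O(\log(2q)\log B)=O(\log^2B)$ probes. The endpoints determine the position of $(a,t)$ in its data string. Lemma~\ref{lem:pool} then reads or overwrites it with $O(\log B)$ further probes.

\subsubsection{Local update}
Pushing or popping bit $t$ of a string affects the assignment to rounds only for bits with the same $t$. Fix a round and a line. Let $E$ be the set of points whose bit $t$ enters, and let $P$ be the last point whose bit $t$ is kept.

Suppose that a point $a$ is about to join $E$.
\begin{itemize}
\item If $|E|<B$, its bit is kept and later rounds are unaffected.
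\item If $|E|\ge B$ and $a$ follows $P$, then $(a,t)$ enters the next round.
\item Otherwise $(a,t)$ is kept, and $(P,t)$ enters the next round in its place.
\end{itemize}
Suppose instead that $a$ is about to leave $E$.
\begin{itemize}
\item If $|E|\le B$, its bit is removed and later rounds are unaffected.
\item If $|E|>B$ and $a$ follows $P$, then $(a,t)$ ceases to enter the next round.
\item Otherwise $(a,t)$ is removed. The bit of the successor of $P$ in $E$ becomes kept, and it ceases to enter the next round.
\end{itemize}
Thus at most one line changes in each round, and its set $E$ changes by one point.

The search tree finds a predecessor or successor in $E$ with $O(\log D)$ comparisons against $t$. When a leaf rises from $t-1$ to $t$, we raise those ancestors whose values are below $t$, and these values all equal $t-1$. When a leaf falls from $t$ to $t-1$, we work upwards and lower each ancestor that no longer has a child of value at least $t$. So the search tree, summaries and endpoints are maintained with $O(\log B)$ probes per round.

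The updater first determines the whole chain of changes. It reads the affected endpoints, and it reads each bit that ceases to be kept from the round that holds it. Each round then needs at most one removal from a kept interval, followed by at most one insertion. In this order the line never keeps more than $B^2$ bits. Each round therefore costs $O(1)$ operations of Lemma~\ref{lem:pool}, and the total is $O(q\log B)$ probes. Every component now has the value prescribed by the initial encoding of the new tuple.\qed

\section{Lower bounds for history-independent schemes}
If all loads are small, each decoded bit depends on few message bits, and this is the basis of the converse in~\cite{vct}. A heavily loaded location defeats that argument. We replace such a location by copies, each serving few positions, while adding few bits in total. We then show that the copies seen by a typical position agree with a true codeword of a message close to the original one.

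Put $\gamma=(1-R)/4$ and $K=2^{u+1}$. Let $\Lambda=2^{bu}$, where $b=2+\lceil\log(1/\gamma)\rceil$. Then $K/\Lambda\le\gamma\le1/4$. Locations of load zero are ignored.

\subsection{Splitting the codeword locations}
Define the \emph{depth} of a location $a$ by
\[
\lambda(a)=\max\big(0,\lfloor\log_\Lambda|N(a)|\rfloor-1\big).
\]
The depth is a function of the scale, so each $S_i$ contains at most $\sigma$ different depths.

Give every position $i\in[n]$ an independent uniformly random word of length $n$ over $[\Lambda]$. Partition each $N(a)$ into \emph{parts} according to the first $\lambda(a)$ letters of these words. We call these letters the \emph{prefix} of the part. Parts of different locations are regarded as distinct. Location $a$ has at most $\Lambda^{\lambda(a)}\le1+|N(a)|/\Lambda$ parts. The total number of parts is therefore at most
\begin{equation}\label{eq:parts}
nR+nK/\Lambda\le(R+\gamma)n.
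\end{equation}

For $i\in N(a)$, the expected number of other positions in its part is at most $\Lambda^2$. By Markov's inequality and a union bound over $S_i$, position $i$ lies in some part of size greater than $\Lambda^3$ with probability at most $K/\Lambda\le\gamma$. Fix words for which at most $\gamma n$ positions do so. Remove those positions from all parts, and drop empty parts. Call the other positions \emph{retained}. Every part now has size at most $\Lambda^3$.

For a retained position $j$, form a graph on all parts of the locations in $S_j$. Two parts are adjacent if they share a position. The parts containing $j$ are pairwise adjacent. Let $\cC_j$ be their connected component, with $\cC_j=\emptyset$ if $S_j=\emptyset$.

\begin{lemma}\label{lem:comp}
For every retained $j$, we have $|\cC_j|\le\Lambda^{4\sigma}$.
\end{lemma}
\begin{proof}
We show by induction on $s$ that a connected set in this graph with at most $s$ different depths has at most $\Lambda^{4s}$ members. For $s=0$ the set is empty.

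Let $\omega$ be a shortest prefix in the set. Of two adjacent parts, one has a prefix extending that of the other. Following paths within the set, we see that every prefix in it extends $\omega$. The members of least depth thus all have prefix $\omega$. There is at most one per location, and hence at most $K$ of them. Together they contain at most $K\Lambda^3$ positions.

Delete these members. Each remaining component has a part containing one of those positions. No position occurs in two components, since the parts containing it are pairwise adjacent. So there are at most $K\Lambda^3$ components, each with at most $s-1$ depths. The size of the set is at most $K+K\Lambda^3\Lambda^{4(s-1)}\le\Lambda^{4s}$.
\end{proof}

For a part $v$ and a retained position $i$, define
\[
U_v=\{j\text{ retained}:v\in\cC_j\},\qquad T_i=\{i\}\cup\bigcup_{v\ni i}U_v .
\]

\begin{lemma}\label{lem:trace}
If $v$ is a part of location $a$ and $i\in v$, then $T_i\cap N(a)=U_v$. Moreover, there is a set $I$ of at least $(1-2\gamma)n$ retained positions such that $|T_i|\le\Lambda^{4\sigma+4}$ for all $i\in I$.
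\end{lemma}
\begin{proof}
The definitions give $i\in U_v\subseteq T_i\cap N(a)$. Conversely, suppose that $j\in N(a)$ and $j\in U_{v'}$ for a part $v'$ containing $i$. Then $v$ is a vertex of the graph of $j$, and it equals or is adjacent to $v'\in\cC_j$. Hence $j\in U_v$.

By Lemma~\ref{lem:comp}, each $j$ belongs to at most $\Lambda^{4\sigma+3}$ of the sets $T_i$. So at most $n/\Lambda\le\gamma n$ of these sets have more than $\Lambda^{4\sigma+4}$ elements.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
For messages $x,y$ and $T\subseteq[n]$, let $x[T,y]$ agree with $y$ on $T$ and with $x$ elsewhere. Call $i\in I$ \emph{safe} for $x$ if $x[T_i,y]\in\cG$ for every $y$. We claim that at most $(R+\gamma)n$ positions are safe for any $x$.

Fix $x$. For each part $v$, belonging to location $a$, let $\Phi_v(y)$ be bit $a$ of $\enc(x[U_v,y])$. Suppose that $i\in v$ is safe. We can pass from $x[U_v,y]$ to $x[T_i,y]$ by updating the positions of $T_i\setminus U_v$ one at a time. All intermediate messages are good. By Lemma~\ref{lem:trace}, none of these updates can probe $a$. History independence therefore implies that $\Phi_v(y)$ is also bit $a$ of $\enc(x[T_i,y])$.

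So the vector $\Phi(y)=(\Phi_v(y))_v$ determines $\enc(x[T_i,y])$ on $S_i$. This restriction determines $y_i$. Indeed, distinct good messages have distinct codewords, so the update that sets position $i$ to $0$ leaves the codeword unchanged exactly when $y_i=0$. That update probes only $S_i$.

Thus, for every $y\in\{0,1\}^n$, the vector $\Phi(y)$ determines $y$ on all safe positions. The number of safe positions is then at most the number of parts, and the claim follows from~\eqref{eq:parts}.

Since $(1-2\gamma)-(R+\gamma)=\gamma$, every message has at least $\gamma n$ unsafe positions in $I$. Hence some $i\in I$ is unsafe for $X^n$ with probability at least $\gamma$.

Put $p_*=\min(p,1-p)$. Partition $\{0,1\}^n$ into subcubes by fixing the bits outside $T_i$. Position $i$ is unsafe exactly on those subcubes that contain a message outside $\cG$. Such a message carries at least a fraction $p_*^{|T_i|}$ of the probability of its subcube. Therefore
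\[
\delta\ge\gamma\,p_*^{\Lambda^{4\sigma+4}} .
\]
For small $\delta$, taking logarithms twice gives
\[
8b\sigma u\ge(4\sigma+4)\log\Lambda\ge\log\log(1/\delta)-O(1),
\]
which proves the main inequality.

We may always take $\sigma=2^{u+1}$. With $\delta=n^{-\alpha}$ this gives $u2^u=\Omega(\log\log n)$, and hence (i). Part (ii) follows directly, since loads of at most $2^{O(u)}$ allow only $O(1)$ scales.\qed

\end{document}
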